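\documentclass[11pt, oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Neural ring homomorphisms and maps between stimulus spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural ring homomorphisms, introduced by Curto and Youngs, describe the maps between neural codes that respect individual neurons. We show that surjections of this kind onto large random place field codes come from maps of stimulus spaces. Let $\D$ be the complete code of $n$ independent, uniformly placed congruent copies of any fixed convex body, in a bounded convex region of $\R^d$ with $d\geq 2$. With high probability, every such surjection $\C\to\D$, for every open convex realization of $\C$ in dimension $d$, is induced up to an error $O(\log n/n)$ by a smooth embedding that takes lines to curves of bounded curvature. This error is optimal, even for a decoder that knows the receptive fields. A local version holds for realizations of arbitrary dimension. If the body has a flat facet, then a single projective map achieves the optimal error, in any dimension. Finally, for realizations of bounded dimension, projective maps achieve an error tending to zero if and only if the body is not an intersection of balls of equal radius.
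\end{abstract}

\tableofcontents

\section{Introduction}

A place cell fires when an animal enters a particular region of its environment, called the receptive field of the cell \cite{OD}. An experimenter can draw these fields by tracking the animal. The rest of the brain sees only which cells fire together. The set of all these firing patterns is the {\it neural code}, and a basic problem is to determine how much it reveals about the stimulus space when nothing is assumed about the fields except that they are convex \cite{CI,neuralring}.

The known answers are mostly topological. The code determines the homotopy type of the region covered by the fields, and it gives lower bounds on the dimension \cite{CI,neuralring}. It can also force certain patterns to appear in a fixed order along a segment \cite{JLY}. Wu and Itskov \cite{WI} estimate the dimension consistently from the rank orders of quasi-convex responses. Curto and Itskov \cite{CI} also reconstructed geometry in simulations, using further assumptions on the fields.

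To compare different codes, Curto and Youngs \cite{CY} introduced {\it neural ring homomorphisms}. The corresponding code maps, which we call {\it neural maps}, are the compositions of five elementary operations. They proved that a surjective neural map, from a code containing the all-zeros word, preserves convexity and cannot raise the minimal embedding dimension. Jeffs \cite{Jeffs} extended this to a larger class of morphisms. These theorems build a new realization of the target code out of a realization of the source. They do not relate two realizations that are given in advance, such as the true environment and a model of it fitted to the code.

Any such relation must allow for at least two ways of changing a realization without changing its code.
\begin{enumerate}
\item {\bf Projective maps:} A projective transformation that is defined on the whole stimulus space takes convex fields to convex fields.
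\item {\bf Bending:} If the fields are disks, then they stay convex under any diffeomorphism that is close enough to the identity in the $C^2$ norm.
\end{enumerate}

\noindent{\bf Questions.} Are these the only ambiguities? Does a neural map come from a map between stimulus spaces? How much accuracy is lost by decoding the stimulus without knowing the receptive fields?\\

We answer these questions for the complete, noise-free code $\D_n$ of $n$ random congruent copies of a convex body $F$, in a bounded convex stimulus space of dimension $d\geq2$. The main result is Theorem~\ref{thm:main}. With high probability, for every code $\C$ with a convex realization in dimension $d$, every surjective neural map $\C\to\D_n$ is induced by a smooth embedding of bounded bending, up to an error $O(\log n/n)$. This is the order of the largest region on which the firing pattern is constant. So, up to a constant factor and a controlled change of coordinates, any $d$-dimensional convex realization of the code locates the stimulus as well as the true fields do. For realizations of higher dimension we prove a local version, with constants independent of that dimension.

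Theorem~\ref{thm:shape} determines when bending can occur. If $F$ has a flat facet, then a projective map achieves the error $O(\log n/n)$, for realizations of any dimension. For realizations of bounded dimension, projective maps achieve a vanishing error exactly when $F$ is not an intersection of balls of equal radius. For a smooth body, one boundary point of zero Gaussian curvature is enough.

The closest earlier results concern orientations of point sets. A planar point set with the orientations of a square grid is close to a projective image of the grid \cite{NV,BPV}. There is a projective rigidity theorem for limits of order types \cite{limits}, and Goaoc and Padrol \cite{GP} make any point configuration nearly rigid by adding specially constructed points. Consistency theorems for ordinal embedding \cite{AC} are similar in spirit. In these results the two configurations being compared are tested against the same kind of object, namely hyperplanes or balls. Here the second realization consists of arbitrary convex sets. There is also a difficulty of scale. Random half-spaces approximate a given half-space only to accuracy about $n^{-1/d}$, so projective constructions made with the fields themselves do not reach the rate $\log n/n$. The main step of the proof, Proposition~\ref{prop:sharp}, closes this gap by averaging over the population.

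The paper is arranged as follows. Section~\ref{sec:decoding} attaches a decoding map to each neural map, and gives two criteria for a map to be nearly projective. In Section~\ref{sec:place} we state and prove Theorem~\ref{thm:main} and show that it is optimal. Section~\ref{sec:shape} treats the dependence on the shape of the fields.

\section{Realizations and the decoding map}\label{sec:decoding}

We begin with the definitions. Norms are Euclidean, and $B(x,r)$ denotes an open ball.

\begin{definition}
A {\it convex realization} $(X,\U)$ in dimension $d$ consists of a nonempty open convex set $X\subset\R^d$ and open convex subsets $U_1,\dots,U_n$ of $X$. For $x\in X$, the word $c_\U(x)\in\{0,1\}^n$ records which $U_i$ contain $x$. The {\it code} of the realization is $c_\U(X)$, and the nonempty fibers of $c_\U$ are its {\it atoms}.

A map of codes $q:\C\to\D$ is a {\it neural map} if each coordinate of $q(c)$ is either a constant or a fixed coordinate of $c$.
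\end{definition}

By \cite[Section 3]{CY}, the neural maps are exactly the code maps whose pullbacks $R_\D\to R_\C$ are neural ring homomorphisms. As in \cite{Jeffs}, we take the stimulus space to be convex. To work in all of $\R^d$ instead, add a neuron whose field is $X$, and restrict each realization to the field corresponding to that neuron.

\begin{definition}
Let $(Y,\W)$ and $(X,\U)$ be convex realizations of $\C$ and $\D$, with $X\subset\R^d$, and let $q:\C\to\D$. A map $G$ with values in $\R^d$ {\it induces $q$ up to $\eps$ over} $A\subset X$ if $G(y)$ is defined and
$$|G(y)-x|\leq\eps\qquad\text{whenever } x\in A \text{ and } q(c_\W(y))=c_\U(x).$$
When $A=X$ we omit it.
\end{definition}

Choose one point in each atom of $\U$. For $y\in Y$, let $g(y)$ be the point chosen in the atom of $q(c_\W(y))$. We call $g:Y\to X$ a {\it decoding map} for $q$. It is a Borel map with finitely many values.

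\begin{lemma}\label{lem:decoder}
If $q$ is a neural map, then each set $V_i=g^{-1}(U_i)$ is open and convex. If $q$ is surjective, then $g(Y)$ meets every atom of $\U$.
\end{lemma}

\begin{proof}
The set $V_i$ is where the $i$th coordinate of $q\circ c_\W$ equals $1$. It is therefore $\emptyset$, or $Y$, or a field of $\W$. The second statement is immediate.
\end{proof}

This lemma is all that we use about $q$. It also holds for the morphisms of \cite{Jeffs}, where $V_i$ may be an intersection of fields, so our theorems hold for these morphisms too.

A {\it projective map} on a convex set $W\subset\R^e$ is a map $L/L_0$, where $L:\R^e\to\R^d$ and $L_0:\R^e\to\R$ are affine and $L_0>0$ on $W$. Its image is convex. We can always {\it make it affine} by the change of coordinates $y\mapsto(1,y)/L_0(y)$. This identifies $W$ with a convex subset of an $e$-dimensional affine space, and it preserves segments, open subsets and the class of projective maps. We will often use the following consequence of the separation theorem: a convex set that comes within $\eta$ of every point of $B(o,\rho)$ contains $B(o,\rho-\eta)$.

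For a map $g:Y\to\R^d$ and a number $\eps>0$, consider two conditions.
\begin{itemize}
\item[(C)] Each $y\in Y$ has a neighborhood on which $|g-g(y)|\leq\eps$.
\item[(H)] If $S\subset Y$ is finite and $y\in\conv S$, then $\dist(g(y),\conv g(S))\leq\eps$.
\end{itemize}
By compactness, (C) implies that any segment in $Y$ can be subdivided so that the values of $g$ at consecutive points differ by at most $2\eps$.

\begin{proposition}\label{prop:stable}
Let $d\geq2$, let $Y\subset\R^e$ be open and convex, and let $g:Y\to B(0,1)\subset\R^d$ satisfy {\rm(C)} and {\rm(H)}. Suppose that $\conv g(Y)$ contains a ball $B(o,2\rho)$. Then there is a projective map $P$ on $Y$ with $|P-g|\leq K\eps$, where $K$ depends only on $d$ and $\rho$.
\end{proposition}

This is a stable form of the local fundamental theorem of projective geometry \cite{Shiffman,AFM}. Applied directly to a random population, it gives an error of order $(\log n/n)^{1/d}$. To do better, we need to say that a population is evenly spread.

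\begin{definition}
Let $\mu$ be the uniform probability measure on $S^{d-1}\times[-3,3]$. A {\it test set} is a subset defined by at most four affine inequalities, strict or weak, in the variables $(u,t)$. A list $(u_1,t_1),\dots,(u_m,t_m)$ is {\it $\delta$-uniform} if its empirical measure $\mu_m$ satisfies
$$|\mu_m(A)-\mu(A)|\leq\sqrt{\delta\mu(A)}+\delta\qquad\text{for every test set }A.$$
\end{definition}

For such a list we have $\mu_m(A)\leq2\mu(A)+2\delta$, and every test set of measure at least $4\delta$ contains a member of the list. In particular, there is $M=M(d)$ such that
\begin{equation}\label{eq:separate}
x,x'\in B(0,1),\ |x-x'|\geq M\delta\quad\Longrightarrow\quad u_i\cdot x<t_i-\delta\ \text{ and }\ u_i\cdot x'>t_i+\delta\ \text{ for some }i.
\end{equation}
To see this, use the test set given by $u\cdot(x'-x)\geq|x'-x|/2$ and $\delta<t-u\cdot x<(M/2-1)\delta$.

\begin{proposition}\label{prop:sharp}
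Let $d\geq2$, let $Y\subset\R^e$ be open and convex, and let $g:Y\to B(0,1)\subset\R^d$ be a Borel map such that $\conv g(Y)$ contains a ball $B(o,2\rho)$. Suppose that there are a $\delta$-uniform list $(u_i,t_i)_{i\leq m}$ and open convex sets $V_i\subset Y$ such that
\begin{equation}\label{eq:sandwich}
u_i\cdot g(y)<t_i-\delta\quad\Longrightarrow\quad y\in V_i\quad\Longrightarrow\quad u_i\cdot g(y)\leq t_i+\delta.
\end{equation}
Then there is a projective map $P$ on $Y$ with $|P-g|\leq K\delta$, where $K$ depends only on $d$ and $\rho$.
\end{proposition}

In the two proofs that follow, the constants in $O(\cdot)$ depend only on $d$ and $\rho$. They never depend on $e$.

\subsection{Nearly projective maps: a closer look}

Here we prove Proposition~\ref{prop:stable}. We assign weights to points by comparing non-collinear triples, as in the exact averaging theorem of \cite{BGSS}, and control the errors by a doubling argument in the style of Hyers \cite{Hyers}.

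We may assume that $\eps$ is small, since otherwise a constant map will do. The map $g$ has two values at distance at least $\rho$, and a third at distance at least $\rho$ from the line through them. After an affine change of $\R^d$ with bounded distortion, we may assume that these values are $-\mathbf e_1,\mathbf e_1,\mathbf e_2$ and that $|g|=O(1)$. This changes $\eps$ by a bounded factor.

Extend $g$ to the open cone $\Gamma=\{\lambda(1,y)\mid\lambda>0,\ y\in Y\}$ by making it constant on rays. By (H), the value of $g$ at a sum is within $\eps$ of the convex hull of its values at the summands.

\begin{lemma}\label{lem:triangle}
Let $p_1,p_2,p_3\in\Gamma$, and suppose that the points $a_k=g(p_k)$ span a triangle of area at least $1/20$. After multiplying the $p_k$ by suitable positive numbers, we have
$$g(t_1p_1+t_2p_2+t_3p_3)=\frac{t_1a_1+t_2a_2+t_3a_3}{t_1+t_2+t_3}+O(\eps)\qquad\text{for all nonzero }t\in\R^3_{\geq0}.$$
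\end{lemma}

\begin{proof}
Write $f(t)$ for the left side, and call $t$ {\it accurate} if the formula holds at $t$. Extend the barycentric coordinates of the triangle to $\R^d$ by orthogonal projection. Their gradients are $O(1)$. By (H),
\begin{equation}\label{eq:mix}
f(t+t')=\lambda f(t)+(1-\lambda)f(t')+O(\eps)\quad\text{for some }\lambda\in[0,1].
\end{equation}
This gives two rules.
\begin{enumerate}
\item Suppose that $t$ is a sum of two accurate vectors in two ways, and that the two corresponding lines cross at an angle bounded below. Then $t$ is accurate, since $f(t)$ is within $O(\eps)$ of both lines.
\item Suppose that $t_k=0$, that the entries of $t$ sum to at least $1$, and that $t+\mathbf e_k$ is accurate. Then $t$ is accurate. Indeed, the $k$th barycentric coordinate of $f(t)$ is $O(\eps)$. Taking this coordinate in \eqref{eq:mix} determines $\lambda$ up to $O(\eps)$, and we can then solve for $f(t)$.
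\end{enumerate}

By (C) and (H), we can scale $p_1$ and $p_2$ so that $(1,0,1)$ and $(0,1,1)$ are accurate. Then $(1,1,1)$ is accurate by the first rule, and $(1,1,0)$ by the second. Next,
$$(1,1,2)=(1,0,1)+(0,1,1)=(1,1,0)+(0,0,2)$$
is accurate by the first rule, and $(1,0,2)$ and $(0,1,2)$ are accurate by the second.

Put $b(\tau)=f(1-\tau,\tau,0)$. For $0\leq\tau\leq1/2$, the vector $t=(1-\tau,\tau,1)$ has three decompositions:
$$t=(1-\tau)(1,0,1)+\tau(0,1,1)=(1-\tau,\tau,0)+(0,0,1)=\tfrac12(1-2\tau,2\tau,0)+\tfrac12(1,0,2).$$
By the first, the third barycentric coordinate of $f(t)$ is $\frac12+O(\eps)$. This determines the weights in \eqref{eq:mix} for the other two, which give
$$f(t)=\tfrac12b(\tau)+\tfrac12a_3+O(\eps),\qquad f(t)=\tfrac14b(2\tau)+\tfrac14a_1+\tfrac12a_3+O(\eps).$$
So the error $E(\tau)=b(\tau)-(1-\tau)a_1-\tau a_2$ satisfies $E(\tau)=\frac12E(2\tau)+O(\eps)$. By symmetry, $E(\tau)=\frac12E(2\tau-1)+O(\eps)$ for $\tau\geq1/2$. Since $E$ is bounded, $\sup|E|=O(\eps)$.

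Thus one side of the triangle is accurate. All three midpoints are accurate, so the same argument applies to the other sides. Finally, let $t$ have positive entries, with $t_1$ the largest, say. Apply the first rule to $t=(t_1,t_2,0)+(0,0,t_3)=(t_1,0,t_3)+(0,t_2,0)$. The angle is bounded below because the crossing point spans with $a_2,a_3$ a triangle of area at least $1/60$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Fix $p_1,p_2,p_3$ with values $a_1=-\mathbf e_1$, $a_2=\mathbf e_1$, $a_3=\mathbf e_2$, scaled as in Lemma~\ref{lem:triangle}. Say that $p$ is {\it balanced} with $p_k$ if
$$g(p+tp_k)=\frac{g(p)+ta_k}{1+t}+O(\eps)\qquad\text{for all }t\geq0.$$
This property survives scaling by $1+O(\eps)$. Conversely, if $|g(p)-a_k|\geq1/4$ and both $p$ and $\lambda p$ are balanced with $p_k$, then $\lambda=1+O(\eps)$, as we see by evaluating at $p+p_k$.

We claim that every ray of $\Gamma$ contains a vector $p$ that is balanced with each $p_k$, $k\in\{1,2\}$, for which $|g(p)-a_k|\geq1/4$. Call such a vector {\it normalized}. Let $b$ be the value of $g$ on the ray. If $b$ is at distance at least $1/20$ from the first axis, apply Lemma~\ref{lem:triangle} to the ray, $p_1$ and $p_2$. We may keep $p_1$ unscaled, and then $p_2$ is scaled by $1+O(\eps)$, which proves the claim. Otherwise, for each $k$ in question, the first coordinates of $b$ and $a_k$ differ by at least $1/5$, so $b,a_k,a_3$ span a triangle of area at least $3/40$. The lemma gives a vector on the ray that is balanced with both $p_k$ and $p_3$. If both values of $k$ occur, then the two vectors agree up to a factor $1+O(\eps)$, because $|b-a_3|\geq1/4$. This proves the claim.

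Let $h$ be one of the affine functions $x_1$, $x_1+\frac12$, $x_1+x_2,\dots,x_1+x_d$ on $\R^d$. Then $h(a_1)\leq-1/2$, $h(a_2)\geq1$ and $|\nabla h|\leq\sqrt2$. By (H), the convex cones generated by $\{h\circ g>2\eps\}$ and by $\{h\circ g<-2\eps\}$ are disjoint in $\Gamma$. So some nonzero linear functional $\Lambda_h$ is nonnegative on the first and nonpositive on the second. By (C), $p_2$ is an interior point of the first cone. We may therefore scale so that $\Lambda_h(p_2)=h(a_2)$.

We show that every normalized $p$, with $b=g(p)$, satisfies
\begin{equation}\label{eq:functional}
\Lambda_h(p)=h(b)+O(\eps).
\end{equation}
Let $\zeta=\pm M\eps$, with $M$ a large constant. Choose $k\in\{1,2\}$ so that $t=(\zeta-h(b))/h(a_k)$ is nonnegative. Then $t=O(1)$ and $|h(b)-h(a_k)|\geq\frac12-M\eps$. Hence $|b-a_k|\geq1/4$, and $p$ is balanced with $p_k$. It follows that
$$h(g(p+tp_k))=\frac{\zeta}{1+t}+O(\eps).$$
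For large $M$ this gives $\pm\Lambda_h(p+tp_k)\geq0$. Provided that $\Lambda_h(p_k)=h(a_k)+O(\eps)$, we obtain $\pm(\Lambda_h(p)-h(b))\geq-O(\eps)$, and the two signs together give \eqref{eq:functional}. For $p=p_1$, only $k=2$ occurs, so \eqref{eq:functional} holds for $p_1$. The proviso then holds for both $k$, and \eqref{eq:functional} follows in general.

Put $L_0=2(\Lambda_{x_1+1/2}-\Lambda_{x_1})$, $L_1=\Lambda_{x_1}$, and $L_j=\Lambda_{x_1+x_j}-\Lambda_{x_1}$ for $j\geq2$. At a normalized vector we have $L_0=1+O(\eps)$ and $(L_1,\dots,L_d)=g+O(\eps)$. So $L_0>0$ on $\Gamma$, and $P=(L_1,\dots,L_d)/L_0$ is the required map.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

The idea is to improve a projective approximation repeatedly. The error of the approximation can be recovered by counting the neurons whose state it predicts wrongly. This is a Crofton formula, of the kind used for random tessellations in \cite{PV}. Convexity gives only a one-sided estimate for each neuron, but counting over opposite halves of the population turns these into a two-sided estimate for the error.

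\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We may assume that $\delta$ is small. The intersection of those $V_i$ that contain $y$ is a neighborhood of $y$. So \eqref{eq:separate} and \eqref{eq:sandwich} give (C) with $\eps=O(\delta)$.

For a finite set $S\subset Y$ and a unit vector $u$, put $t=\max_S u\cdot g$. Let $a=M\delta^{1/d}$, with $M$ a large constant. Some $i$ has $|u_i-u|\leq a$ and $t+3a\leq t_i\leq t+4a$. Then $V_i$ contains $S$, and so $u\cdot g\leq t+6a$ on $\conv S$. Thus (H) holds with $\eps=O(\delta^{1/d})$, and Proposition~\ref{prop:stable} gives a projective map within $O(\delta^{1/d})$ of $g$.

Let $\theta>0$ be a small constant, and put
$$\beta=\theta^3,\qquad s=\theta^{10},\qquad\alpha=\theta^{11}.$$
The constants in $O(\cdot)$ will not depend on $\theta$.

\medskip
\noindent{\bf Claim.} If a projective map $P$ satisfies $|P-g|\leq\eta$, where $\alpha^{-d-1}\delta\leq\eta\leq\alpha$, then (H) holds with $\eps=O(\theta\eta)$.
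\medskip

Given the claim, Proposition~\ref{prop:stable} yields a new projective map with error $O(\theta\eta)$. Fix $\theta$ so that this is at most $\eta/2$. For small $\delta$ the first approximation has error at most $\alpha$, so we can halve the error until it falls below $\alpha^{-d-1}\delta$. This proves the proposition.

To prove the claim, make $P$ affine. Then $B(o,\rho)\subset P(Y)\subset B(0,2)$. Put
$$v=g-P,\qquad\ell_i(y)=u_i\cdot Py-t_i,\qquad\chi_i=\mathbf 1_{V_i}-\mathbf 1_{\{\ell_i<0\}}.$$
We have $|v|\leq\eta$ and $|\ell_i|\leq5$. By \eqref{eq:sandwich},
$$\{\ell_i<-2\eta\}\subset V_i\subset\{\ell_i\leq2\eta\},$$
so $\chi_i$ vanishes where $|\ell_i|>2\eta$. For every unit vector $a$ and every $y\in Y$, we have the counting formula
\begin{equation}\label{eq:count}
\frac1m\sum_{u_i\cdot a>0}\chi_i(y)=-c_d\,a\cdot v(y)+O(\theta\eta),
\end{equation}
where $c_d>0$ depends only on $d$. Indeed, $\chi_i(y)$ equals $\mathbf 1[u_i\cdot g(y)<t_i]-\mathbf 1[u_i\cdot Py<t_i]$ for all but a fraction $O(\delta)$ of the indices. On $\{u\cdot a>0\}$, this expression is the difference of the indicators of two test sets of measure at most $\eta$. Its $\mu$-integral is $-c_d\,a\cdot v(y)$, and its $\mu_m$-integral differs from that by $O(\sqrt{\delta\eta})$.

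Call $y'$ a {\it nudge} of $y$ if $y'=(1-s)y+sy_*$ for some $y_*\in Y$. A nudge changes $P$ and each $\ell_i$ by at most $4s$. Every point is a nudge of itself, and a convex combination of nudges is a nudge of the corresponding convex combination.

\medskip
\noindent{\bf Step 1: averages over segments.} {\it If $|Py-Pz|\geq\rho\theta/5$ and $y',z'$ are nudges of $y,z$, then the averages of $v$ over $[y,z]$ and over $[y',z']$ differ by $O(\theta\eta)$.}

Let $E_i$ and $E_i'$ be the averages of $\chi_i$ over the two segments. Call $i$ {\it bad} if $|\ell_i(y)|\leq\beta$ or $|\ell_i(z)|\leq\beta$. For $w=(1-\lambda)y+\lambda z$, consider the test set
$$\{|u\cdot Pw-t|\leq2\eta,\ |u\cdot Py-t|\leq2\beta\}.$$
On this set $\lambda|u\cdot(Pz-Py)|\leq3\beta$. So its measure is $O(\eta\min(1,\theta^2/\lambda))=O(\theta\eta/\sqrt\lambda)$, and the same bound holds for its empirical measure. Integrating in $\lambda$, and arguing in the same way at the other three endpoints, we get
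\begin{equation}\label{eq:bad}
\frac1m\sum_{i\text{ bad}}(|E_i|+|E_i'|)=O(\theta\eta).
\end{equation}

Suppose now that $i$ is not bad. We show that $E_i'\geq E_i-O(\theta\eta)$. If $\ell_i(y)$ and $\ell_i(z)$ have the same sign, then $E_i=E_i'=0$. Otherwise we may assume that $\ell_i(y)<-\beta$ and $\ell_i(z)>\beta$. Then $V_i$ meets the segments in intervals $[y,w)$ and $[y',w')$, where $\xi=\ell_i(w)$ and $\xi'=\ell_i(w')$ lie in $[-2\eta,2\eta]$. We have
$$E_i=\frac{\xi}{\ell_i(z)-\ell_i(y)},\qquad E_i'=\frac{\xi'}{\ell_i(z')-\ell_i(y')}.$$
The denominators are at least $\beta$ and differ by $O(s)$.

Write $w=(1-\lambda)y+\lambda z$ and $w'=(1-\lambda')y'+\lambda'z'$. Then $\lambda,1-\lambda\geq\beta/20$ and $\lambda'-\lambda=O(s/\beta)$. So for some positive $\gamma=O(s/\beta^2)$ we have
$$(1-s)\lambda'\geq(1-\gamma)\lambda,\qquad(1-s)(1-\lambda')\geq(1-\gamma)(1-\lambda).$$
It follows that $w'=(1-\gamma)w+\gamma w_*$ for some $w_*\in Y$. Now $V_i$ is open and convex, $w$ lies in its closure, and $w'\notin V_i$. Hence $w_*\notin V_i$, and so $\ell_i(w_*)\geq-2\eta$. This gives $\xi'\geq\xi-4\gamma\eta$, and therefore
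$$E_i'\geq E_i-O(s\eta/\beta^3)=E_i-O(\theta\eta).$$

Let $\bar v$ and $\bar v'$ be the two averages of $v$. Summing over the indices with $u_i\cdot a>0$, and using \eqref{eq:count} and \eqref{eq:bad}, we find that $a\cdot(\bar v'-\bar v)\leq O(\theta\eta)$. This holds for every unit vector $a$, which completes Step 1.

\medskip
Write $A(y,z)$ for the average of $v$ over the segment from $y$ to $(1-\theta)y+\theta z$. By Step 1, if $|Py-Pz|\geq\rho/5$, then nudging $y$ and $z$ changes $A(y,z)$ by $O(\theta\eta)$.

\medskip
\noindent{\bf Step 2: from averages to values.} {\it Suppose that $Pz\in B(o,\rho/2)$ and $|Py-Pz|\geq\rho/5$. Then $u\cdot(A(y,z)-v(y))=O(\theta\eta)$ for every unit vector $u$ orthogonal to $Pz-Py$.}

Choose $i$ with $|u_i-u|\leq\alpha$ and $\delta<t_i-u_i\cdot g(y)\leq\alpha\eta$. This is possible because the test set has measure of order $\alpha^d\eta$, while $\delta\leq\alpha^{d+1}\eta$. Then $y\in V_i$, $|\ell_i(y)|\leq2\eta$ and $\ell_i(z)=O(\alpha)$. There is a nudge $z'$ of $z$ with $\ell_i(z')=-3\eta$: we need only $Pz_*=Pz+\xi u_i$ for a suitable $\xi=O(\alpha/s)=O(\theta)$, and this point lies in $B(o,\rho)$.

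Now $[y,z']\subset V_i$. So every point $w$ between $y$ and $(1-\theta)y+\theta z'$ satisfies
$$u_i\cdot g(w)\leq t_i+\delta\leq u_i\cdot g(y)+2\alpha\eta,\qquad u_i\cdot Pw\geq u_i\cdot Py-5\theta\eta.$$
Subtracting and averaging gives $u\cdot(A(y,z')-v(y))\leq O(\theta\eta)$. By Step 1 we may replace $z'$ by $z$. The same argument for $-u$ gives the reverse inequality.

\medskip
\noindent{\bf Step 3: nudging one point.} {\it If $y'$ is a nudge of $y$, then $v(y')=v(y)+O(\theta\eta)$.}

Choose $z_1,z_2$ with images in $B(o,\rho/2)$, so that $Pz_1$ is at distance at least $\rho/4$ from $Py$, and $Pz_2$ is at distance at least $\rho/4$ from the line through $Py$ and $Pz_1$. Here we use $d\geq2$. Apply Step 2 to $(y,z_k)$ and to $(y',z_k)$. The directions of $Pz_k-Py$ and $Pz_k-Py'$ differ by $O(s)$, and $A(y',z_k)=A(y,z_k)+O(\theta\eta)$. So the component of $v(y')-v(y)$ orthogonal to $Pz_k-Py$ is $O(\theta\eta)$ for $k=1,2$. These two directions span lines at an angle bounded below, and the assertion follows.

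\medskip
\noindent{\bf Step 4: convex hulls.} Let $y=\sum\lambda_jy_j$ be a convex combination, let $u$ be a unit vector, and put $t=\max_ju\cdot g(y_j)$. We must show that $u\cdot g(y)\leq t+O(\theta\eta)$. We do this by moving the whole configuration to a nearby neuron.

Choose $i$ with $|u_i-u|\leq\alpha$ and $|t_i-(1-s)t-s\,u\cdot o|\leq\alpha$. If we nudge $y_j$ using a point $y_*$ with $Py_*=o+\xi u_i$, then the new value of $\ell_i$ is $(1-s)(u\cdot Py_j-t)+s\xi+O(\alpha)$, where the last term does not depend on $\xi$. Let $M$ be a large constant, with $M\theta\leq1$. Taking a suitable $\xi=O(\theta)$ for each $j$, we obtain nudges $y_j'$ with
$$\ell_i(y_j')=(1-s)(u\cdot Py_j-t)-M\theta\eta.$$
Both sides are affine, so the same identity holds for $y$ and its nudge $y'=\sum\lambda_jy_j'$. By Step 3, each $w\in\{y,y_1,y_2,\dots\}$ satisfies
$$u_i\cdot g(w')-t_i=\ell_i(w')+u_i\cdot v(w')=(1-s)(u\cdot g(w)-t)-M\theta\eta+O(\theta\eta),$$
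where the last constant does not depend on $M$. For large $M$ the right side is less than $-\delta$ when $w=y_j$. So all the $y_j'$ lie in $V_i$, and hence so does $y'$. The right side is therefore at most $\delta$ when $w=y$. This gives $u\cdot g(y)\leq t+O(\theta\eta)$, and proves the claim.
\end{proof}

\section{Place field codes}\label{sec:place}

We now turn to populations with bounded receptive fields of an arbitrary convex shape.

\begin{definition}\label{def:model}
Let $d\geq2$, and let $X,F\subset\R^d$ be nonempty, bounded, open and convex, with $0\in F$. Fix a ball $B_0$ containing all points within distance $1+\diam F$ of $X$. Let $\Phi_i(x)=O_ix+b_i$, for $i=1,2,\dots$, be independent random isometries, with $(O_i,b_i)$ uniform on the product of the orthogonal group and $B_0$. The {\it place field code} $\D_n$ with {\it shape} $F$ is the code of the fields $U_i=X\cap\Phi_i(F)$, $i\leq n$, in $X$. We always equip $\D_n$ with this realization, and we put
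$$\delta_n=\frac{\log n}{n}.$$
\end{definition}

From now on, constants may depend on $X$, $F$ and $B_0$. They do not depend on $n$, on the code $\C$, or on its realization.

\begin{definition}
Let $Y\subset\R^d$ be open and convex. A smooth embedding $G:Y\to\R^d$ has {\it bending at most $K$} if it takes every segment to a curve whose curvature is everywhere at most $K$. The shape $F$ is {\it round} if its closure is an intersection of closed balls of a common radius $R$.
\end{definition}

Projective embeddings have bending zero, and bending is unchanged by a projective change of coordinates in $Y$.

\begin{theorem}\label{thm:main}
Let $\D_n$ be a place field code of any shape, in dimension $d\geq2$. There is a constant $K$ such that, for all large $n$, the following holds with probability at least $1-1/n$. For every code $\C$, every convex realization $(Y,\W)$ of $\C$, and every surjective neural map $q:\C\to\D_n$:
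\begin{enumerate}
\item If $Y$ has dimension $d$, then $q$ is induced up to $K\delta_n$ by a smooth embedding $G:Y\to\R^d$ with bending at most $K$.
\item Whatever the dimension of $Y$, for all $x_0\in X$ and $r>0$, the map $q$ is induced up to $K(r^2+\delta_n)$ over $X\cap B(x_0,r)$ by a projective map on a convex subset of $Y$.
\end{enumerate}
\end{theorem}

\begin{example}
Here are two cases of the theorem, and one case that it must exclude.
\begin{enumerate}
\item Let $q$ be the identity, or any map corresponding to a neural ring isomorphism. Suppose that an observer who knows only $\C$ draws any convex realization of it in dimension $d$. Then one map of bounded bending carries every atom of the drawing to within Hausdorff distance $K\delta_n$ of the corresponding true atom.
\item Let $q$ delete neurons. Then $\C$ is the code of a larger population, whose other fields are arbitrary. The random subpopulation alone constrains every convex realization of $\C$.
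\item If $d=1$, then every homeomorphism of $X$ preserves intervals. The code records only an order, and part (2) fails.
\end{enumerate}
\end{example}

The next proposition shows that both error terms are needed. It also shows that, for round shapes, bounded bending is the right condition up to the value of the constant.

\begin{proposition}\label{prop:optimal}
Let $\D_n$ be a place field code.
\begin{enumerate}
\item There is $c>0$ such that, with probability tending to $1$, no map of any kind induces a surjection onto $\D_n$ up to $c\delta_n$.
\item Let $F$ be round with radius $R$. If $Y$ is open and convex, and $G:Y\to X$ is a diffeomorphism with bending at most $1/(R+\diam X)$, then the sets $G^{-1}(U_i)$ form a convex realization of $\D_n$ in $Y$.
\item Let $F$ be round and $x_0\in X$. There is $c>0$ such that every $\D_n$ has a convex realization in dimension $d$ for which, whenever $0<r<c$, no projective map induces the identity up to $cr^2$ over $X\cap B(x_0,r)$.
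\end{enumerate}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}

The proof has two parts. First we localize to an intersection of fields, inside which many other fields look like random half-spaces. Then we glue the resulting projective maps at the scale $r=\sqrt{\delta_n}$, where the two error terms are equal.

We use two known results. The first is the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. For a class of sets with shatter function $S$, and $m$ independent samples from $\mu$, with probability at least $1-2\gamma$ every set $A$ in the class satisfies
$$\mu(A)-\mu_m(A)\leq\sqrt{\delta\mu(A)},\qquad\mu_m(A)-\mu(A)\leq\sqrt{\delta\mu_m(A)},\qquad\text{where }\delta=\frac4m\log\frac{4S(2m)}{\gamma}.$$
The second inequality gives $\sqrt{\mu_m(A)}\leq\sqrt{\mu(A)}+\sqrt\delta$. The shatter function of the test sets is polynomial, so the sample is $\delta$-uniform with $\delta=O(\log(m/\gamma)/m)$.

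The second is that almost every boundary point of a convex body lies on a closed ball of positive radius contained in the body \cite{McMullen}. So there are $R_1\in(0,1]$ and a compact set $\Sigma\subset\partial F$ of positive area such that each $p\in\Sigma$ has a unique outer unit normal $\nu(p)$, and $B(p-R_1\nu(p),R_1)\subset F$.

We say that $F$ {\it has a facet} if $\partial F$ contains a nonempty relatively open subset of a hyperplane.

\begin{lemma}\label{lem:local}
There are constants $M,r_0,K>0$ such that, for all large $n$, the following holds with probability at least $1-1/n$. Let $g:Y\to X$ be a decoding map for any surjective neural map onto $\D_n$, let $x_0\in X$, and let $M\delta_n\leq r\leq r_0$. Then there are an open convex set $Y'$ and a projective map $P$ on $Y'$ with
$$g^{-1}(B(x_0,r))\subset Y'\subset Y,\qquad|P-g|\leq K(r^2+\delta_n)\ \text{ on }Y'.$$
Every atom that meets $B(x_0,r)$ has diameter at most $K(r^2+\delta_n)$. If $F$ has a facet, then the term $r^2$ can be omitted.
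\end{lemma}

\begin{proof}
After adjusting the constants, it suffices to treat dyadic $r$ and points $x_0$ in a $1/n$-net of $X$. There are $O(n^d\log n)$ such pairs. So we fix one, and prove the statement with failure probability $O(n^{-d-2})$. Put $\lambda=4r$.

{\bf Finding a uniform list.} Let $p,p'\in\Sigma$ have normals $\nu,\nu'$. The point $p-R_1\nu+R_1\nu'$ lies in $\overline F$, so $R_1(1-\nu\cdot\nu')\leq\nu'\cdot(p'-p)$. Adding the symmetric inequality gives $|\nu-\nu'|\leq|p-p'|/R_1$. Hence, for $|\tau|\leq R_1/2$, the map $p\mapsto p-\tau\nu(p)$ shrinks distances on $\Sigma$ by a factor of at most $2$. The point $p-\tau\nu(p)$ has signed distance $\tau$ from $\partial F$, and $p$ is its unique nearest boundary point. By the coarea formula, for every Borel set $I\subset[-R_1/2,R_1/2]$,
\begin{equation}\label{eq:coarea}
\operatorname{vol}\{p-\tau\nu(p)\mid p\in\Sigma,\ \tau\in I\}\geq2^{1-d}\operatorname{area}(\Sigma)\,|I|.
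\end{equation}

Mark neuron $i$ if $\Phi_i^{-1}(x_0)=p-\tau\nu(p)$ with $p\in\Sigma$ and $|\tau|\leq3\lambda$. In that case put $u_i=O_i\nu(p)$ and $t_i=\tau/\lambda$. On the $1$-neighborhood of $F$, the point $\Phi_i^{-1}(x_0)$ has constant density, and given this point $O_i$ is uniform. By \eqref{eq:coarea}, the law of $(u_i,t_i)$ on the marked event dominates $cr\mu$ for a constant $c>0$.

By rejection sampling, we can therefore retain some of the marked neurons so that each neuron is retained independently with probability $cr$, and the retained pairs are independent with law $\mu$. For large $M$, the Chernoff bound shows that at least $crn/2$ neurons are retained, except with probability $n^{-d-2}$. Except with probability $O(n^{-d-2})$, their list is then $O(\delta_n/r)$-uniform. This event does not involve $g$, and the rest of the proof is deterministic.

{\bf Comparing fields with half-spaces.} For a retained neuron, $\Phi_i(F)$ lies in the half-space $u_i\cdot(x-x_0)<\lambda t_i$. It contains a ball of radius $R_1$ tangent to the boundary of this half-space at $x_0+\lambda t_iu_i$. Every point of $B(x_0,\lambda)$ is within $4\lambda$ of the point of tangency, so it lies in the ball if its depth in the half-space exceeds $8\lambda^2/R_1$.

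Rescale $B(x_0,\lambda)$ to the unit ball. For some $\delta=O(r+\delta_n/r)$, the list is $\delta$-uniform, and
\begin{equation}\label{eq:halfspace}
X\cap B(0,1)\cap\{u_i\cdot x<t_i-\delta\}\subset U_i\subset\{u_i\cdot x<t_i\}.
\end{equation}
If $F$ has a facet, take $\Sigma$ in its relative interior. For small $r_0$, the set $\Phi_i(F)$ then agrees with the half-space on the unit ball, and we can take $\delta=O(\delta_n/r)$. In either case $\delta$ is as small as we wish when $M$ is large and $r_0$ is small.

{\bf Localizing.} Let $X'$ be the intersection of the retained fields with $1/2\leq t_i\leq3/5$. It contains $X\cap B(0,1/4)$, which is the rescaled copy of $X\cap B(x_0,r)$. For every unit vector $x$, one of these neurons has $u_i\cdot x\geq4/5$. So $X'$ misses the unit sphere, and by convexity $X'\subset B(0,1)$.

The set $X'$ is a union of atoms, and each has diameter $O(\delta)$ by \eqref{eq:separate} and \eqref{eq:halfspace}. By Lemma~\ref{lem:decoder}, the set $Y'=g^{-1}(X')$ is open and convex, and $g(Y')$ meets each of these atoms. Since $X$ is a fixed bounded open convex set, $X\cap B(0,1/4)$ contains a ball whose rescaled radius is bounded below. The same is therefore true of $\conv g(Y')$. Proposition~\ref{prop:sharp}, applied to the sets $V_i\cap Y'$, gives a projective map within $O(\delta)$ of $g$ on $Y'$. Undoing the rescaling multiplies all errors by $4r$, which gives the stated bounds.
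\end{proof}

To compare overlapping projective maps we need one more lemma.

\begin{lemma}\label{lem:compare}
Let $W$ be convex, and let $P:W\to B(0,M)\subset\R^d$ be an affine map whose image contains a ball of radius $\rho$. Let $Q=L/L_0$ be projective on $W$, with $|Q-P|\leq\eps$ for a sufficiently small $\eps$. After multiplying $L$ and $L_0$ by a positive number, we have $L_0=1+O(\eps)$ and $L=P+O(\eps)$ on $W$. The constants depend only on $M$ and $\rho$.
\end{lemma}

\begin{proof}
The value of $Q$ at the midpoint of $[y,z]$ is the average of $Q(y)$ and $Q(z)$ with weights proportional to $L_0(y)$ and $L_0(z)$. Comparing with $P$ gives
$$\left|\frac{L_0(y)}{L_0(y)+L_0(z)}-\frac12\right|\,|Py-Pz|\leq2\eps.$$
So $L_0(y)/L_0(z)=1+O(\eps)$ whenever $|Py-Pz|\geq\rho/10$. Any two points can be compared with a common third point in this way. Thus we may scale so that $L_0=1+O(\eps)$, and then $L=L_0Q=P+O(\eps)$.
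\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the event of Lemma~\ref{lem:local}, and let $g$ be a decoding map for $q$. Taking $r=\sqrt{\delta_n}$ shows that all atoms have diameter $O(\delta_n)$. It also shows that $g$ satisfies (C) with $\eps=O(\delta_n)$, since projective maps are continuous. In particular, it is enough to approximate $g$. Part (2) now follows from the lemma when $M\delta_n\leq r\leq r_0$. For other $r$, use the constant map with value $x_0$.

For part (1), put $r=\sqrt{\delta_n}$ and choose a maximal $r$-separated set $\{x_k\}$ in $X$. Apply the lemma to the balls $B(x_k,10r)$, obtaining maps $P_k$ on sets $Y_k$ with $|P_k-g|=O(r^2)$. The convex set
$$W_k=P_k(Y_k)\cap B(x_k,2r)$$
contains a ball of radius $cr$, for a constant $c>0$. Since $\dim Y=d$, the matrix of $P_k$ is invertible, and $P_k$ is a diffeomorphism onto its image. The open sets $Y_k^\circ=P_k^{-1}(W_k)$ cover $Y$.

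Fix a smooth function $\psi:\R^d\to[0,1]$ that equals $1$ on $B(0,2)$ and is supported in $B(0,3)$. Put $\psi_k(y)=\psi((P_ky-x_k)/r)$ on $Y_k$, and $\psi_k=0$ elsewhere. By (C), $g$ maps the support of $\psi_k$ in $Y$ into $B(x_k,4r)$. So this support lies in $Y_k$, and $\psi_k$ is smooth on $Y$. Also $\sum_k\psi_k\geq1$. Define
$$G=\frac{\sum_k\psi_kP_k}{\sum_k\psi_k}.$$
This map is smooth, and $|G-g|=O(r^2)=O(\delta_n)$.

Fix $j$. If $\psi_k$ is nonzero somewhere on $Y_j^\circ$, then $|x_k-x_j|<6r$. There are $O(1)$ such $k$, and for each of them $Y_j^\circ\subset Y_k$. The projective map $T_k=P_k\circ P_j^{-1}$ is within $O(r^2)$ of the identity on $W_j$.

Use the coordinate $(x-x_j)/r$ in both source and target. Then $T_k$ is within $O(r)$ of the identity on a convex subset of $B(0,2)$ that contains a ball of radius $c$. By Lemma~\ref{lem:compare}, it is represented by a matrix within $O(r)$ of the identity matrix. So $T_k-\mathrm{id}$ has $C^2$ norm $O(r)$ on $W_j$. In the same coordinates, $\psi_k\circ P_j^{-1}$ is a translate of $\psi$ composed with $T_k$, so it has $C^2$ norm $O(1)$. It follows that $G\circ P_j^{-1}-\mathrm{id}$ has $C^2$ norm $O(r)$.

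Since $W_j$ is convex, $G\circ P_j^{-1}$ is an embedding of $W_j$. It takes segments to curves of curvature $O(r)$ in the rescaled coordinates, and hence of curvature $O(1)$ in the original ones. As $P_j$ preserves segments, $G$ is a local diffeomorphism with the required curvature bound. Finally, if $G(y)=G(y')$, then $|g(y)-g(y')|=O(r^2)$. Choosing $x_j$ within $r$ of $g(y)$, we have $y,y'\in Y_j^\circ$, and so $y=y'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
(1) A map that induces a surjection up to $\eps$ has, for each atom, a value within $\eps$ of every point of that atom. So it suffices to find an atom of diameter at least a constant times $\delta_n$. Divide a fixed segment in $X$ into $N=\lfloor M/\delta_n\rfloor$ disjoint equal pieces. Say that a field {\it cuts} a piece if its indicator is not constant there. The $\eps$-neighborhood of $\partial F$ has volume $O(\eps)$, so a given field cuts a given piece with probability $O(1/N)$. For a large constant $M$, the number $Z$ of uncut pieces therefore has mean at least $Nn^{-1/4}$. A convex field cuts at most two pieces, so the Efron--Stein inequality gives $\operatorname{Var}Z\leq2n$. By Chebyshev's inequality, $Z>0$ with probability tending to $1$. An uncut piece lies in one atom.

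(2) Let $\gamma$ be the image of a segment, parametrized by arc length. If the closed ball with center $b$ and radius $R$ meets $X$, then
$$(|\gamma-b|^2)''=2+2(\gamma-b)\cdot\gamma''\geq0.$$
So the preimage of every closed ball of radius $R$ is convex. Hence $G^{-1}(\Phi_i(\overline F))$ is convex, and so is its interior $G^{-1}(U_i)$. The code is unchanged because $G$ is a bijection.

(3) Take $x_0=0$. Let $\psi$ be a smooth vector field with compact support in $X$, equal to $x_1^2\mathbf e_2$ near $0$. For small $\kappa>0$, the map $G=\mathrm{id}+\kappa\psi$ is a diffeomorphism of $X$ to which (2) applies. For small $r$, it sends the points $0$ and $\pm\frac r2\mathbf e_1$ into $B(0,r)$, with second coordinates $0$ and $\kappa r^2/4$. A projective map sends $0$ into the segment between the images of the other two points. Its error at one of the three is therefore at least $\kappa r^2/8$.
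\end{proof}

\section{Field shape and projective rigidity}\label{sec:shape}

For round shapes, Proposition~\ref{prop:optimal} shows that no number of neurons removes the freedom to bend. We now show that roundness is the only obstruction, for realizations of bounded dimension.

\begin{theorem}\label{thm:shape}
Let $\D_n$ be a place field code with shape $F$, in dimension $d\geq2$.
\begin{enumerate}
\item Suppose that $F$ has a facet. There is a constant $K$ such that, for all large $n$, with probability at least $1-1/n$, every surjective neural map $\C\to\D_n$ is induced up to $K\delta_n$ by a projective map, for every convex realization of $\C$ in any dimension.
\item Fix $e\geq d$. Then $F$ is not round if and only if the following holds almost surely. For every $\eps>0$ and all large $n$, every surjective neural map $\C\to\D_n$ is induced up to $\eps$ by a projective map, for every convex realization of $\C$ in dimension at most $e$.
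\end{enumerate}
\end{theorem}

Part (1) gives a geometric reason for the inequality between embedding dimensions in \cite{CY}: every stimulus space for $\C$ maps projectively onto a close approximation of $X$, in a way that is compatible with the code map. Part (2) gives no rate, and we do not know whether its bound on the dimension can be removed.

\begin{example}
Let $d=2$.
\begin{enumerate}
\item Disks, ellipses and Reuleaux triangles are round. Their codes determine the stimulus space up to bounded bending, and no better.
\item Polygons and half-disks have facets. Their codes determine the projective geometry at the optimal rate, even if each field covers only a small part of $X$.
\item The set $\{x_1^4+x_2^4<1\}$ is smooth and strictly convex, but it is not round, since its curvature vanishes at four points. Its codes determine the projective geometry in the limit.
\end{enumerate}
\end{example}

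\begin{proof}[Proof of Theorem~\ref{thm:shape}]
{\bf Shapes with a facet.} Assume the event of Lemma~\ref{lem:local}, and let $g$ be a decoding map. Cover $X$ by a fixed finite family of balls $B(x_k,r_0/4)$ with centers in $X$. The lemma, applied to $B(x_k,r_0)$, gives maps $P_k$ on sets $Y_k$ with $|P_k-g|=O(\delta_n)$. Write $P_1=L/L_0$, where $L$ and $L_0$ are affine on the whole space. We show that $L_0>0$ and $|L/L_0-g|=O(\delta_n)$ on every $Y_k$. Since $X$ is connected and the family is fixed, it suffices to pass from $Y_j$ to $Y_k$ when $|x_j-x_k|<r_0/2$.

Make $P_k$ affine on $Y_k$. This divides $L$ and $L_0$ by the same positive function, and they are affine in the new coordinates. Choose a fixed ball $B(o,2\rho)\subset X\cap B(x_k,r_0/2)$, and let $W=\{y\in Y_k\mid P_ky\in B(o,\rho)\}$. For large $n$ we have $W\subset Y_j$ and $P_k(W)=B(o,\rho)$. By Lemma~\ref{lem:compare}, after scaling, the affine functions $L_0-1$ and $L-P_k$ are $O(\delta_n)$ on $W$.

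Choose $y_0\in W$ with $P_ky_0=o$. Since $P_k(Y_k)$ has bounded diameter, $W$ contains $(1-\gamma)y_0+\gamma Y_k$ for a constant $\gamma>0$. So the two affine functions are $O(\delta_n)$ on all of $Y_k$, as required. The sets $Y_k$ cover $Y$ and the atoms have diameter $O(\delta_n)$, so (1) follows.

\medskip
For (2), Proposition~\ref{prop:optimal}(3) shows that the stated property fails when $F$ is round. Suppose from now on that $F$ is not round.

\medskip
{\bf Nearly flat chords.} For all $\sigma,l>0$, there are $p\in\partial F$, an outer unit normal $\nu$ at $p$, and $p'\in\overline F$ such that
\begin{equation}\label{eq:chord}
0<|p-p'|\leq l,\qquad\nu\cdot(p-p')\leq\sigma|p-p'|^2.
\end{equation}
Suppose instead that this fails for some $\sigma$ and some $l\leq\diam F$. Contracting $\overline F$ toward $p$ by the factor $l/\diam F$ shows that $|x-p|^2\leq2R\,\nu\cdot(p-x)$ for all $x\in\overline F$, where $2R=\diam F/(\sigma l)$. Thus $\overline F$ lies in the closed ball with center $p-R\nu$ and radius $R$. This ball lies in the supporting half-space given by $p$ and $\nu$. So $\overline F$ is the intersection of all these balls, a contradiction.

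\medskip
{\bf Separating bent triples.} Fix $0<\beta<\diam X$, and put $\kappa=\beta/(2(\diam X)^2)$. By \eqref{eq:chord}, we can choose $p,p',\nu$ and an arbitrarily small $r>0$ with
$$|p-p'|=5r,\qquad0\leq\nu\cdot(p-p')\leq\kappa r^2/10.$$
We require $r<\min(\beta/4,R_1/9,1/\kappa)$. Call a triple $(x^-,x,x^+)$ of points in $\overline X$ {\it bent} if
$$r\leq|x^\pm-x|\leq2r,\qquad\dist(x,[x^-,x^+])\geq\kappa r^2/2.$$
We claim that for each bent triple, some congruent copy of $F$ contains $x^-$ and $x^+$ while its closure misses $x$.

Suppose first that the point of $[x^-,x^+]$ nearest to $x$ is an endpoint. Then there is a unit vector $w$ with $w\cdot(x-x^\pm)\geq r$. Place a point of $\Sigma$ at $x-\frac r2w$, with outer normal $w$. The point $x$ is beyond the supporting hyperplane. The points $x^\pm$ have depth at least $r/2$ and are within $3r$ of the point of contact. Since $9r^2<R_1r$, they lie in the inscribed ball of radius $R_1$.

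Otherwise, the perpendicular from $x$ has its foot inside the segment. Let $\nu'$ be the unit vector along the component of $\nu$ orthogonal to $p'-p$. Then $\nu\cdot\nu'\geq1/2$. Move the triple by an isometry so that its segment lies in $[p,p']$ and $x$ lies in the direction $\nu'$ from the foot. Then
$$\nu\cdot(x-p)\geq\kappa r^2/4-\kappa r^2/10>0,$$
so $x\notin\overline F$. This remains true if we first contract the chord slightly toward a point of $F$, and then also $x^\pm\in F$. This proves the claim.

Almost surely, the isometries $\Phi_i$ are dense in their range. The condition in the claim is open, both in the isometry and in the triple, and the bent triples form a compact set. So for all large $n$, every bent triple in $X$ has some $i\leq n$ with $x^\pm\in U_i$ and $x\notin U_i$. In the same way, for all large $n$, any $x,x'\in X$ with $|x-x'|\geq r/2$ have some $i\leq n$ with $x\in U_i$ and $x'\notin U_i$. Fix such an $n$, and let $g:Y\to X$ be a decoding map for a surjective neural map. Then the atoms have diameter at most $r/2$, and $g$ satisfies (C) with $\eps=r/2$.

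\medskip
{\bf Segments stay straight.} We claim that $g([y,z])$ lies within $\beta$ of $[g(y),g(z)]$ for all $y,z\in Y$. If not, there are $x^*\in g([y,z])$ and a unit vector $u$ such that $u\cdot x^*$ exceeds both $u\cdot g(y)$ and $u\cdot g(z)$ by more than $\beta$. Put
$$f(x)=u\cdot x+\kappa|x-x^*|^2,$$
so that $|\nabla f|\leq2$ on $X$. Choose $w\in[y,z]$ to maximize $f\circ g$, and put $x=g(w)$. Then $f(x)$ exceeds $f(g(y))$ and $f(g(z))$ by at least $\beta/2$. So $g(y)$ and $g(z)$ are at distance more than $r$ from $x$.

By (C), we can walk from $w$ to either endpoint in steps that change $g$ by at most $r$. This gives $w^-\in[y,w]$ and $w^+\in[w,z]$ whose values $x^\pm$ satisfy $r\leq|x^\pm-x|\leq2r$. From $f(x^\pm)\leq f(x)$ we get
$$\nabla f(x)\cdot(x^\pm-x)\leq-\kappa r^2,$$
so the triple $(x^-,x,x^+)$ is bent. Hence some $V_i$ contains $w^-$ and $w^+$ but not $w$. This contradicts the convexity of $V_i$.

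\medskip
Finally, suppose that $\dim Y\leq e$. By Carath\'eodory's theorem, each point of $\conv S$ is a convex combination of at most $e+1$ points of $S$. Applying the last claim at most $e$ times gives (H) with $\eps=e\beta$. For small $\beta$, the set $\conv g(Y)$ contains a fixed ball. So Proposition~\ref{prop:stable} gives a projective map that induces the code map up to $O(e\beta)$. Since $\beta$ was arbitrary, this proves (2).
\end{proof}

\begin{thebibliography}{99}

\bibitem{OD} J. O'Keefe and J. Dostrovsky. The hippocampus as a spatial map. {\it Brain Research} 34 (1971), 171--175.

\bibitem{CI} C. Curto and V. Itskov. Cell groups reveal structure of stimulus space. {\it PLoS Comput. Biol.} 4 (2008), e1000205.

\bibitem{neuralring} C. Curto, V. Itskov, A. Veliz-Cuba and N. Youngs. The neural ring: an algebraic tool for analyzing the intrinsic structure of neural codes. {\it Bull. Math. Biol.} 75 (2013), 1571--1611.

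\bibitem{JLY} R. A. Jeffs, C. Lienkaemper and N. Youngs. Order-forcing in neural codes. arXiv:2011.03572.

\bibitem{WI} M.-C. Wu and V. Itskov. A topological approach to inferring the intrinsic dimension of convex sensing data. arXiv:2007.03208.

\bibitem{CY} C. Curto and N. Youngs. Neural ring homomorphisms and maps between neural codes. arXiv:1511.00255.

\bibitem{Jeffs} R. A. Jeffs. Morphisms of neural codes. {\it SIAM J. Appl. Algebra Geom.} 4 (2020), 99--122.

\bibitem{NV} J. Ne\v{s}et\v{r}il and P. Valtr. A Ramsey property of order types. {\it J. Combin. Theory Ser. A} 81 (1998), 88--107.

\bibitem{BPV} I. B\'ar\'any, A. P\'or and P. Valtr. Orientation preserving maps of the square grid. In {\it 37th International Symposium on Computational Geometry}, 2021.

\bibitem{limits} X. Goaoc, A. Hubard, R. de Joannis de Verclos, J.-S. Sereni and J. Volec. Limits of order types. In {\it 31st International Symposium on Computational Geometry}, 2015.

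\bibitem{GP} X. Goaoc and A. Padrol. An asymptotic rigidity property from the realizability of chirotope extensions. arXiv:2505.14189.

\bibitem{AC} E. Arias-Castro. Some theory for ordinal embedding. {\it Bernoulli} 23 (2017), 1663--1693.

\bibitem{Shiffman} B. Shiffman. Synthetic projective geometry and Poincar\'e's theorem on automorphisms of the ball. {\it Enseign. Math.} 41 (1995), 201--215.

\bibitem{AFM} S. Artstein-Avidan, D. I. Florentin and V. D. Milman. Order isomorphisms on convex functions in windows. arXiv:1510.03632.

\bibitem{BGSS} A. Billot, I. Gilboa, D. Samet and D. Schmeidler. Probabilities as similarity-weighted frequencies. {\it Econometrica} 73 (2005), 1125--1136.

\bibitem{Hyers} D. H. Hyers. On the stability of the linear functional equation. {\it Proc. Natl. Acad. Sci. USA} 27 (1941), 222--224.

\bibitem{PV} Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. {\it Discrete Comput. Geom.} 51 (2014), 438--461.

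\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. {\it ESAIM Probab. Stat.} 9 (2005), 323--375.

\bibitem{McMullen} P. McMullen. On the inner parallel body of a convex body. {\it Israel J. Math.} 19 (1974), 217--219.

\end{thebibliography}

\end{document}
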